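# The Exact Outlier Threshold of Lifted Convex Phase Retrieval for Signals of Known Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real phase retrieval from Gaussian intensity measurements when an adversary who sees the sensing vectors may replace an $s$-fraction of the observations. Huang, Li and Xu showed that Robust-PhaseLift fails for $s>s^*\approx0.1185$. We ask how far this limit can be raised by changing the convex program. We allow every objective that is quasi-convex in $(X,\mathcal A(X))$, depends on the observations in any way, and uses the sensing vectors only through $\mathcal A(X)$. For $s>s^\circ\approx0.1511$, with high probability such a program fails to recover some unit signal exactly, however many measurements are taken. For $s<s^\circ$, Robust-PhaseLift with a trace constraint recovers all signals of known norm from $\mathcal O(n)$ measurements, with no assumption on the support or signs of the outliers. The proofs rest on a coupling of random intervals, an inequality for convex sets in the cube, and an extremal property of the product of two independent Gaussian variables.

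## 1 Introduction

Phase retrieval asks for a signal $x_0\in\mathbb R^n$, up to sign, given the intensities $\langle a_i,x_0\rangle^2$, $i=1,\dots,m$. Throughout, $n\ge2$ and the $a_i$ are independent standard Gaussian vectors. PhaseLift [3, 4] makes the problem linear by passing to $X_0=x_0x_0^T$ and the map $\mathcal A(X)=(a_i^TXa_i)_{i\le m}$. We consider the observations
$$b=\mathcal A(X_0)+\omega+z,\qquad \|z\|_0\le sm,\tag{1}$$
where the noise $\omega$ and the outliers $z$ may depend on $\mathcal A$ and $x_0$. The usual convex model for such data is Robust-PhaseLift:
$$\text{minimize }\|\mathcal A(X)-b\|_1\quad\text{subject to }X\succeq0.\tag{2}$$

Hand [6] proved that (2) corrects a small unspecified fraction of outliers, and Li, Sun and Chi [12] treated higher ranks under random signs. Sun and Xu [16] recently reached every $s<1/2$ for outliers fixed independently of $\mathcal A$. The adversarial case behaves differently. Huang, Li and Xu [7] established a robust outlier bound condition (ROBC) on the matrices $xy^T+yx^T$ for $s<s^*\approx0.1185$. They deduced recovery for outliers with fixed support and random signs, and they constructed adaptive outliers that defeat (2) when $s>s^*$. In [8] they found the thresholds $0.1185$ and $0.2043$ for nonconvex least absolute deviation with intensities and amplitudes, respectively. Like the constant $0.239$ of linear decoding [5, 9], these numbers mark the point at which the largest entries of a vector carry half of its $\ell_1$-norm.

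Each of these counterexamples is tailored to one loss. It is therefore natural to try a different loss, a regularizer, or weights that discount large observations. Separable losses have been compared in this way for linear regression [13], but we know of no corresponding result for lifted phase retrieval. We consider the following class.

**Definition 1.** A *lifted convex model* is a program
$$\text{minimize }\Phi_b\big(X,\mathcal A(X)\big)\quad\text{subject to }X\succeq0.\tag{3}$$
Here $(b,X,u)\mapsto\Phi_b(X,u)\in\mathbb R\cup\{+\infty\}$ is a Borel function chosen independently of the $a_i$, and every $\Phi_b$ is quasi-convex, that is, has convex sublevel sets.

No separability, symmetry or continuity is required. The class contains (2), the Huber, quantile and Poisson losses, and every norm of the residual. It also permits any weighting or trimming computed from $b$, and any convex regularizer or constraint on $X$.

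We show that every such model breaks down above the fraction
$$s^\circ=\frac2\pi\int_{t_0}^\infty K_0(x)\,dx\approx0.1511,\qquad\text{where }t_0K_1(t_0)=\frac12,\quad t_0\approx1.257.\tag{4}$$
Here $K_0,K_1$ are the modified Bessel functions of the second kind. When $\tau=\|x_0\|_2^2$ is known, every smaller fraction is corrected by
$$\text{minimize }\|\mathcal A(X)-b\|_1\quad\text{subject to }X\succeq0,\ \operatorname{Tr}X=\tau.\tag{5}$$

The main idea is an attack that does not depend on the objective. We arrange the outliers so that, given $b$ and some side information, $(X_0,\mathcal A(X_0))$ is a random vertex of a box. Mixing $X_0$ with a second signal moves this vertex toward its mean, and a quasi-convex function cannot increase under such a move at nearly all vertices. For the matching guarantee, we prove the ROBC on the whole cone of possible errors of (5), so that no dual certificate is needed.

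We write $\|\cdot\|_*$ and $\|\cdot\|$ for the nuclear and operator norms, $\mathcal A_S$ for the restriction of $\mathcal A$ to $S\subset[m]$, and $|I|$ for the length of an interval. The variables $g,g_0,g_1,\dots$ are independent standard normal, and $f(x)=(2\pi x)^{-1/2}e^{-x/2}$, $x>0$, is the density of $g^2$.

Section 2 states the results. Section 3 establishes the ROBC, and Section 4 deduces recovery. Section 5 constructs the counterexample. Appendix A contains the quoted tools and the proof of the extremal inequality.

## 2 Main Results

We begin with the recovery guarantee.

**Theorem 1.** There are absolute constants $C,c>0$ with the following property. Let $0<\gamma<s^\circ$, $s\le s^\circ-\gamma$ and $m\ge C\gamma^{-2}n$. With probability at least $1-4e^{-c\gamma^2m}$, for all $x_0,\omega,z$ as in (1) and all $\tau\ge0$, every solution $\widehat X$ of (5) satisfies
$$\|\widehat X-X_0\|_*\le\frac{10}\gamma\left(\frac{\|\omega\|_1}m+3\,\big|\tau-\|x_0\|_2^2\big|\right).$$
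In particular, $\widehat X=X_0$ if $\omega=0$ and $\tau=\|x_0\|_2^2$.

**Remark 1.** Compared with Theorems 1 and 2 of [7], this assumes knowledge of the norm. In return, the fraction rises from $s^*$ to $s^\circ$, the support and signs may be adaptive, and the factor $\ln\gamma^{-1}$ in the sample size disappears.

The next theorem shows that no lifted convex model does better.

**Theorem 2.** For every $\gamma>0$ there are $m_0,c,\epsilon>0$, depending only on $\gamma$, with the following property. Let $s\ge s^\circ+\gamma$ and $m\ge m_0$, and fix a lifted convex model. With probability at least $1-e^{-cn}$, there exist a unit vector $x_0$, observations $b=\mathcal A(X_0)+z\ge0$ with $\|z\|_0\le sm$, and a matrix $X_1\succeq0$ of trace one such that
$$\|X_1-X_0\|_*=2\epsilon,\qquad \Phi_b\big(X_1,\mathcal A(X_1)\big)\le\Phi_b\big(X_0,\mathcal A(X_0)\big).$$
In particular, $X_0$ is not the unique solution of (3).

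Thus $s^\circ$ is the exact threshold for recovering all signals of a given norm by a lifted convex model. Since $s^\circ<0.2043$, every such model tolerates fewer outliers than the nonconvex amplitude model of [8].

**Remark 2.** Theorem 2 applies whether or not the model is told the norm. It does not cover methods that use the $a_i$ in other ways, for example to compute an anchor or to reweight iteratively.

**Remark 3.** Suppose that the norm is unknown and $\omega=0$. In the setting of Theorem 1, $X_0$ is among the solutions of (5) as $\tau$ varies. It is the only one of rank at most one that agrees with all but $sm$ observations, because almost surely any $2n-1$ of the $a_i$ determine a real signal up to sign [1]. This uses a one-parameter family of programs. We do not settle whether a single model can reach $s^\circ$ without the norm.

## 3 Robust Outlier Bound Condition on the Error Cone

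Let $\mathcal C$ be the set of symmetric matrices with trace zero and at most one negative eigenvalue. It contains $X-xx^T$ whenever $X\succeq0$ and $\operatorname{Tr}X=\|x\|_2^2$. Its members can have full rank.

### 3.1 Gaussian Quadratic Forms

Let $Q$ be integrable, and suppose that $|Q|$ has a density that is positive on $(0,\infty)$. Define $t(Q)$ and the *balance ratio* $s(Q)$ by
$$\mathbb E\big[|Q|;\,|Q|>t(Q)\big]=\tfrac12\mathbb E|Q|,\qquad s(Q)=\mathbb P\big(|Q|>t(Q)\big).$$
Put $\psi(v)=|v|-2(|v|-1)_+$. The derivative of $\mathbb E\psi(\theta Q)$ in $\theta$ is $\mathbb E|Q|-2\mathbb E[|Q|;|Q|>1/\theta]$. Hence
$$2s(Q)=\max_{\theta>0}\mathbb E\psi(\theta Q),\tag{6}$$
and the only maximizer is $\theta=1/t(Q)$.

The variable $|g_0g_1|$ has density $\frac2\pi K_0$ by Lemma 3(d), and $\int_t^\infty xK_0(x)\,dx=tK_1(t)$. Since $g_1^2-g_0^2$ has the law of $2g_0g_1$,
$$s(g_1^2-g_0^2)=s^\circ,\qquad t(g_1^2-g_0^2)=2t_0,\qquad\mathbb E|g_1^2-g_0^2|=4/\pi.\tag{7}$$
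In the notation of [7], $s^\circ$ is the zero of the balance function at correlation $\rho=0$.

If $H\in\mathcal C$ and $\|H\|_*=2$, then $a_i^THa_i$ has the law of
$$Q_\mu=1-g_0^2+\sum_{j=1}^{k}\mu_j(g_j^2-1),$$
where the $\mu_j$ are the nonnegative eigenvalues of $H$ and sum to one. Jensen's inequality gives, for every $\mu$,
$$t(Q_\mu)\ge\tfrac12\mathbb E|Q_\mu|\ge\tfrac12\mathbb E|1-g_0^2|=\sqrt{2/(\pi e)}>0.483.\tag{8}$$

**Proposition 1.** If $\mu_1,\dots,\mu_k\ge0$ and $\sum_j\mu_j\le1$, then $s(Q_\mu)\ge s^\circ$.

In other words, no matrix in $\mathcal C$ is worse than those of rank two. The proof is in Appendix A.2.

### 3.2 The ROBC Constant

**Theorem 3.** Under the assumptions of Theorem 1, with probability at least $1-2e^{-c\gamma^2m}$,
$$\frac1m\min_{|S|\le sm}\Big[\|\mathcal A_{S^c}(H)\|_1-\|\mathcal A_S(H)\|_1\Big]\ge\frac\gamma5\|H\|_*\qquad\text{for all }H\in\mathcal C.$$

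*Proof.* **Step 1: Concentration.** Let
$$\Delta=\sup_{M=M^T,\ \|M\|_*\le5}\Big|\frac1m\sum_i\psi(a_i^TMa_i)-\mathbb E\psi(a_1^TMa_1)\Big|.$$
The function $\psi$ is 1-Lipschitz and vanishes at zero. Apply Lemma 3(a), and then take a $\frac14$-net of the sphere with at most $9^n$ points. For independent signs $\varepsilon_i$ and $0<\lambda\le1/160$, this gives
$$\mathbb Ee^{\lambda m\Delta}\le\mathbb E\exp\Big(20\lambda\Big\|\sum_i\varepsilon_ia_ia_i^T\Big\|\Big)\le2\cdot9^n\big(\mathbb E\cosh(40\lambda g^2)\big)^m\le2\cdot9^ne^{C'\lambda^2m}.$$
Choose $\lambda$ to be a small multiple of $\gamma$. As $m\ge C\gamma^{-2}n$, Markov's inequality yields $\mathbb P(\Delta>\gamma)\le2e^{-c\gamma^2m}$.

**Step 2: Balance.** Assume $\Delta\le\gamma$ and normalize $\|H\|_*=2$. Let $t=t(a_1^THa_1)$, a number determined by $H$. Then $\|H/t\|_*\le5$ by (8). Every $v\in\mathbb R^m$ obeys $\|v_{S^c}\|_1-\|v_S\|_1\ge\sum_i\psi(v_i)-2|S|$. Taking $v=\mathcal A(H)/t$ and using (6) and Proposition 1, we obtain
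$$\frac1m\Big[\|\mathcal A_{S^c}(H)\|_1-\|\mathcal A_S(H)\|_1\Big]\ge t\,(2s^\circ-\gamma-2s)\ge t\gamma\ge\frac\gamma5\|H\|_*.\qquad\square$$

## 4 Proof of Theorem 1

We work on the event of Theorem 3 and on the standard event $\|\sum_ia_ia_i^T\|\le2m$. The latter has probability at least $1-2e^{-cm}$ when $m\ge Cn$.

Write $x_0=\|x_0\|_2v$ with $\|v\|_2=1$, and set
$$X_0'=\tau vv^T,\qquad d=\big|\tau-\|x_0\|_2^2\big|,\qquad\omega'=\omega+\mathcal A(X_0-X_0').$$
Then $b=\mathcal A(X_0')+\omega'+z$ and $\|\omega'\|_1\le\|\omega\|_1+2md$.

The matrix $H=\widehat X-X_0'$ belongs to $\mathcal C$. Since $X_0'$ is feasible, $\|\mathcal A(H)-\omega'-z\|_1\le\|\omega'+z\|_1$. Splitting both sides along $S=\operatorname{supp}z$ gives
$$\|\mathcal A_{S^c}(H)\|_1-\|\mathcal A_S(H)\|_1\le2\|\omega'\|_1.$$
Theorem 3 now implies $\|H\|_*\le10\|\omega'\|_1/(\gamma m)$. Adding $\|X_0'-X_0\|_*=d$ completes the proof. $\square$

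## 5 Counterexample

### 5.1 Pairing of Intervals

One sensing vector assigns independent $\chi_1^2$ intensities $y,y'$ to two orthonormal signals. We regard $y,y'$ as the endpoints of an interval, and we pair each short interval with a long one that overlaps it.

**Lemma 1.** For every $\gamma>0$ there are $\epsilon\in(0,\frac12]$ and a random pair $(I,J)$ of compact intervals in $(0,\infty)$ with
$$|I\cap J|\ge\epsilon(|I|+|J|)>0\tag{9}$$
and the following property. Let $p=|I|/(|I|+|J|)$. Given $(I,J)$, draw $\xi\in\{0,1\}$ with mean $p$, and set
$$(y,y')=\begin{cases}(\min I,\max I),&\xi=0,\\(\max J,\min J),&\xi=1.\end{cases}$$
Then $y,y'$ are independent $\chi^2_1$ variables, and $\mathbb E\min(p,1-p)\le s^\circ+\gamma/2$.

*Proof.* Let $\nu$ be the law of the interval with endpoints $g_0^2,g_1^2$. Its left endpoint $x$ and length $h$ have density $2f(x)f(x+h)$. Put $t=2t_0>2.4$. By (7), the measures
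$$d\nu_1(I)=|I|\,\mathbf 1_{\{|I|\le t\}}\,d\nu(I),\qquad d\nu_2(J)=|J|\,\mathbf 1_{\{|J|>t\}}\,d\nu(J)$$
have equal mass, and $\nu(|J|>t)=s^\circ$.

**Step 1: Two stochastic comparisons.** Let $I$ and $J$ follow the normalizations of $\nu_1$ and $\nu_2$. Up to a common constant, $\min I$, $\max I$ and $\min J$ have densities $fA_1$, $fA_2$ and $fA_3$, where
$$A_1(x)=\int_0^thf(x+h)\,dh,\quad A_2(x)=\int_0^{\min(t,x)}hf(x-h)\,dh,\quad A_3(x)=\int_t^\infty hf(x+h)\,dh.$$
The ratio $f(x+h)/f(x+t)$ increases in $x$ when $h>t$ and decreases when $h<t$. Hence $A_3/A_1$ increases, and $\min I$ is stochastically smaller than $\min J$. It follows that $\max I$ is stochastically smaller than $\min J+t$.

On $(0,t]$, the function $A_2(x)=\mathbb E(x-g^2)_+$ increases strictly from zero, while $A_3$ is positive and decreasing. For $x\ge t$,
$$A_2(x)\ge\tfrac12t^2f(x)>(2t+4)e^{-t/2}f(x)\ge A_3(x).$$
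Here we used $t>2.4$ and $f(x+h)\le f(x)e^{-h/2}$. So $A_2-A_3$ changes sign once, from negative to positive. Every quantile of $\max I$ of order in $(0,1)$ therefore strictly exceeds the same quantile of $\min J$.

**Step 2: Coupling.** Couple $\max I$ and $\min J$ by their quantiles, and draw the other two endpoints from their conditional laws. By Step 1, almost surely
$$\min J<\max I\le\min J+t<\max J.$$
We obtain a measure $\Pi$ with marginals $\nu_1,\nu_2$ under which $|I\cap J|>0$.

Let $\Pi_\epsilon$ be the restriction of $\Pi$ to the pairs satisfying (9). Let $\Pi'$ be the sum of $\Pi_\epsilon$, its image under $(I,J)\mapsto(J,I)$, and the images of $\Pi-\Pi_\epsilon$ under $(I,J)\mapsto(I,I)$ and $(I,J)\mapsto(J,J)$. Both marginals of $\Pi'$ equal $\nu_1+\nu_2$, and (9) holds $\Pi'$-almost everywhere. We take the law of the required pair to be
$$\frac12\Big(\frac1{|I|}+\frac1{|J|}\Big)\,d\Pi'(I,J).$$

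**Step 3: Verification.** On $\{\xi=0\}$ this measure becomes $d\Pi'/(2|I|)$, whose $I$-marginal is $\nu/2$. Likewise, the $J$-marginal on $\{\xi=1\}$ is $\nu/2$. So the total mass is one, and $(y,y')$ has the law of $(g_0^2,g_1^2)$. Finally,
$$\mathbb E\min(p,1-p)=\int\frac{d\Pi'}{2\max(|I|,|J|)}\le\int\frac{d\Pi}{|J|}+\frac12\int\Big(\frac1{|I|}+\frac1{|J|}\Big)\,d(\Pi-\Pi_\epsilon).$$
The first term is $s^\circ$. The second tends to zero with $\epsilon$ by dominated convergence. $\square$

### 5.2 Core Lemma

A quasi-convex function on a cube attains its maximum at a vertex, so it cannot increase when that vertex moves inward. We need this conclusion for a constant proportion of the vertices. The proof applies hypercontractivity to a convex function, as is done for norms in [10].

**Lemma 2.** For every $\epsilon\in(0,\frac12]$ there is $\delta>0$ such that the following holds in every dimension $N$. Let $\xi\in\{0,1\}^N$ have independent coordinates with means $p_i\in[\epsilon,1-\epsilon]$. Fix $\kappa_i\in[\epsilon,1]$ and put $\xi_i'=\xi_i+\kappa_i(p_i-\xi_i)$. Then every quasi-convex $L:[0,1]^N\to\mathbb R\cup\{+\infty\}$ satisfies
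$$\mathbb P\big(L(\xi')\le L(\xi)\big)\ge\delta/2.$$

*Proof.* Set $r=\frac14(\epsilon/2)^{3/2}$. We will choose $\delta<r^2$. Let $\ell$ be the smallest value of $L$ on the vertices for which $\mathbb P(L(\xi)>\ell)\le\delta$. Then $\mathbb P(L(\xi)\ge\ell)>\delta$.

Let $K$ be the convex hull of the vertices where $L\le\ell$. We have $L\le\ell$ on $K$ and $\mathbb P(\xi\notin K)\le\delta$. It suffices to prove $\mathbb P(\xi'\notin K)\le\delta/2$.

**Step 1: $K$ contains a ball.** For a unit vector $v$, the centered variable $W=\langle v,\xi-p\rangle$ has $\mathbb EW^2\ge\epsilon/2$ and $\mathbb EW^4\le1$. Hölder's inequality gives $\mathbb E|W|\ge4r$. Therefore
$$2r\le\mathbb EW_+\le r+\mathbb P(W>r)^{1/2},$$
so $\mathbb P(W>r)\ge r^2>\delta$. Thus $K$ contains a point $x$ with $\langle v,x-p\rangle>r$. As $v$ is arbitrary, $K$ contains the Euclidean ball of radius $r$ about $p$.

**Step 2: The distance to $K$.** The function $F=\operatorname{dist}(\cdot,K)$ is convex and 1-Lipschitz. Resampling $\xi_i$ lowers $F(\xi)$ by at most $|\partial_iF(\xi)|$ if $\xi\notin K$, and cannot lower it if $\xi\in K$. Lemma 3(b) gives $\operatorname{Var}F(\xi)\le\delta$. Also $(\mathbb EF(\xi))^2\le\delta\,\mathbb EF(\xi)^2$ by Cauchy–Schwarz. Hence $\mathbb EF(\xi)^2\le2\delta$.

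**Step 3: Hypercontractivity.** Write $\xi'=\frac\epsilon2p+(1-\frac\epsilon2)\xi''$, where
$$\xi_i''=p_i+\theta_i(\xi_i-p_i),\qquad\theta_i=\frac{1-\kappa_i}{1-\epsilon/2}\in\Big[0,1-\frac\epsilon2\Big].$$
By Step 1 and convexity, $F(\xi'')\le\epsilon r/2$ implies $\xi'\in K$.

Let $T$ be the Markov operator that independently keeps each coordinate with probability $\theta_i$ and otherwise resamples it. Jensen's inequality gives $F(\xi'')\le TF(\xi)$. By Lemma 3(c), there is $q=q(\epsilon)>2$ with $\|TF\|_q\le\|F\|_2$. Consequently,
$$\mathbb P(\xi'\notin K)\le\Big(\frac2{\epsilon r}\Big)^q(2\delta)^{q/2}.$$
Since $q>2$, this is at most $\delta/2$ once $\delta$ is small in terms of $\epsilon$. $\square$

### 5.3 Proof of Theorem 2

Take $\epsilon$ from Lemma 1 and $\delta$ from Lemma 2.

**Step 1: The outliers.** Draw a fair bit $\xi_0$. Let $(x_0,x_0')$ be $(e_1,e_2)$ if $\xi_0=0$ and $(e_2,e_1)$ otherwise. Independently, draw $m$ independent copies $(I_i,J_i,\xi_i,y_i,y_i')$ of the variables in Lemma 1. Define the first two coordinates of $a_i$ by
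$$\langle a_i,x_0\rangle=\pm\sqrt{y_i},\qquad\langle a_i,x_0'\rangle=\pm\sqrt{y_i'},$$
with independent fair signs. These $2m$ coordinates are independent standard normal variables, as required.

Let $b_i$ be the likelier of the two possible values of $y_i$ given $(I_i,J_i)$. That is, $b_i=\min I_i$ if $p_i\le\frac12$, and $b_i=\max J_i$ otherwise. The events $\{b_i\ne y_i\}$ are independent and have probability at most $s^\circ+\gamma/2$. By Hoeffding's inequality, $z=b-\mathcal A(X_0)$ satisfies
$$\mathbb P(\|z\|_0>sm)\le e^{-\gamma^2m/2}\le\delta/4\qquad\text{for }m\ge m_0.$$

**Step 2: The cube.** Condition on all the intervals. This fixes $b$, and the bits $\xi_0,\dots,\xi_m$ remain independent. Put $D_i=\max J_i-\min I_i$. Since the intervals overlap, $|I_i\cap J_i|\le D_i\le|I_i|+|J_i|$. By construction,
$$y_i=\min I_i+D_i\xi_i,\qquad y_i'-y_i=(|I_i|+|J_i|)(p_i-\xi_i).\tag{10}$$
Set $\kappa_i=\epsilon(|I_i|+|J_i|)/D_i$ for $i\ge1$, together with $p_0=\frac12$ and $\kappa_0=2\epsilon$. By (9), all $p_i$ lie in $[\epsilon,1-\epsilon]$ and all $\kappa_i$ lie in $[\epsilon,1]$.

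The function
$$L(v)=\Phi_b\Big((1-v_0)e_1e_1^T+v_0e_2e_2^T,\ \big(\min I_i+D_iv_i\big)_{i\le m}\Big)$$
is quasi-convex on $[0,1]^{m+1}$. Let $X_1=(1-\epsilon)X_0+\epsilon x_0'x_0'^T$. Then (10) shows that
$$L(\xi)=\Phi_b\big(X_0,\mathcal A(X_0)\big),\qquad L(\xi')=\Phi_b\big(X_1,\mathcal A(X_1)\big).$$
By Lemma 2 and Step 1, the triple $(x_0,z,X_1)$ has all the stated properties with probability at least $\delta/4$.

**Step 3: Amplification.** The construction involves only the first two coordinates of the $a_i$. Repeat it independently on $\lfloor n/2\rfloor$ disjoint pairs of coordinates, and draw any remaining coordinate separately. The resulting $a_i$ are independent standard Gaussian vectors. The probability that no pair yields a counterexample is at most $(1-\delta/4)^{\lfloor n/2\rfloor}\le e^{-\delta n/12}$. $\square$

## A Auxiliary Results and Proofs

### A.1 Auxiliary Lemmas

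**Lemma 3.** The following facts are known.

(a) (Symmetrization and contraction [11, Lemma 6.3, Theorem 4.12].) Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $G$ be convex and increasing. For independent integrable separable processes $Y_i(M)$ and independent signs $\varepsilon_i$,
$$\mathbb EG\Big(\sup_M\Big|\sum_i\big[\psi(Y_i(M))-\mathbb E\psi(Y_i(M))\big]\Big|\Big)\le\mathbb EG\Big(4\sup_M\Big|\sum_i\varepsilon_iY_i(M)\Big|\Big).$$

(b) (Efron–Stein [2, Theorem 3.1].) If $\xi$ has independent coordinates and $\xi^{(i)}$ is obtained by resampling the $i$-th, then $\operatorname{Var}F(\xi)\le\sum_i\mathbb E(F(\xi)-F(\xi^{(i)}))_+^2$.

(c) (Hypercontractivity [15, Chapter 10].) Consider a product of finite probability spaces whose atoms have mass at least $\epsilon$, and let $q>2$. Suppose that $T$ independently keeps each coordinate with probability $\theta_i\le(q-1)^{-1/2}\epsilon^{1/2-1/q}$ and otherwise resamples it. Then $\|TF\|_q\le\|F\|_2$.

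(d) ([14].) The product of two standard normal variables with correlation $\beta\in(-1,1)$, divided by $1-\beta^2$, has density $\pi^{-1}\sqrt{1-\beta^2}\,e^{\beta x}K_0(|x|)$.

(e) (Yamazato [18].) Self-decomposable laws are unimodal. This includes all real affine combinations of independent gamma variables.

Define $k_1(x)=|x|K_1(|x|)$ and $k_0(x)=xK_0(|x|)$, extended continuously to zero, and put $w=k_0/k_1$. The Bessel recurrences give
$$k_1'=-k_0,\qquad k_0'=K_0(|x|)-k_1,\qquad(\ln k_1)'=-w.\tag{11}$$

**Lemma 4.** The function $w$ is odd, increasing, and strictly concave on $(0,\infty)$. Moreover, $w(5/4)<4/5$, and for $x>0$,
$$\frac{2x}{2x+1}<w(x)<1,\qquad w'(x)<\frac1{2x^2}.$$

*Proof.* We have $K_0<K_1$. The function $\sqrt{2x}\,e^xK_0(x)=\int_0^\infty e^{-r}r^{-1/2}(1+\frac r{2x})^{-1/2}dr$ has positive derivative, which gives the lower bound on $w$. By (11), for $x>0$,
$$w'=w^2+\frac wx-1,\qquad w''=2ww'-\frac{1-w^2}x.$$
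At a zero of $w'$ we have $w''<0$. So if $w'\le0$ somewhere, then $w$ decreases from there on. This contradicts $w<1$ and $w(\infty)=1$.

At a zero of $w''$ we have $w'''=2w'^2+2ww'/x+(1-w^2)/x^2>0$. So if $w''\ge0$ somewhere, then $w$ is convex and increasing from there on. This contradicts boundedness.

Hence $w''<0$, which means $w'<(1/w-w)/(2x)<1/(2x^2)$. Finally, $w(5/4)\ge4/5$ would give both $w'(5/4)\ge0.28$ and $w'(5/4)<0.18$. $\square$

### A.2 Proof of Proposition 1

We vary the coefficients at a minimizer. The device of adding exponential variables and using unimodality is taken from Székely and Bakirov [17], who applied it to tail probabilities.

The function $\mathbb E\psi(\theta Q_\mu)$ is $C^1$ in $(\theta,\mu)$ for $\theta>0$, and its maximizer in $\theta$ is unique and continuous in $\mu$. By (6), $\sigma(\mu)=s(Q_\mu)$ is therefore $C^1$, and its derivatives may be computed with $\theta$ held fixed. Let $\mu$ minimize $\sigma$ over $\{\mu_j\ge0,\ \sum\mu_j\le1\}$, and suppose that $\sigma(\mu)<s^\circ$. Write $Q=Q_\mu$ and $t=t(Q)$.

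Let $\eta,\eta'$ be independent $\chi_2^2$ variables, independent of $Q$. For a variable $V$ with continuous density $\rho_V$, put
$$\Theta(V)=\rho_V(0)-\rho_V(t)-\rho_V(-t).$$
Also put $D(a)=\mathbb E\psi'\big((Q+a\eta)/t\big)$. Comparing characteristic functions gives, for $(a,a')\ne(0,0)$,
$$\mathbb P(Q+a'\eta'\le x)-\mathbb P(Q+a\eta\le x)=2(a-a')\rho_{Q+a\eta+a'\eta'}(x).$$
Since $\psi'$ has jumps $-2,2,-2$ at $-1,0,1$, it follows that
$$D(a)-D(a')=4(a-a')\,\Theta(Q+a\eta+a'\eta').\tag{12}$$
Weighting a $\chi_1^2$ variable by its value produces a $\chi_3^2$ variable. Thus $\partial_j\sigma=(D(\mu_j)-D(0))/(2t)$, and for positive coefficients
$$\partial_j\sigma=\frac{2\mu_j}t\Theta(Q+\mu_j\eta),\qquad(\partial_1-\partial_2)\sigma=\frac{2(\mu_1-\mu_2)}t\Theta(Q+\mu_1\eta+\mu_2\eta').\tag{13}$$

**Step 1: At most one coefficient is positive.** Suppose that $\mu_1\ge\mu_2>0$, and let $V=Q+\mu_2\eta'$. Decreasing $\mu_2$ is feasible, so $\Theta(V)\le0$.

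We have $V=R-g_0^2$ with $R\ge0$ independent of $g_0$. Its density $\rho(x)=\mathbb Ef(R-x)$ is therefore positive and strictly convex on the negative half-line. By Lemma 3(e), $\rho$ is unimodal, with a mode $x_*$. For $r>0$,
$$\Theta(V+r)=\big[\rho(-r)-\rho(-r-t)\big]-\rho(t-r).$$
If $t-r\le x_*$, then $\rho(t-r)\ge\rho(-r)$, and this expression is negative. If $t-r>x_*$, then $\rho(t-r)\ge\rho(t)$, and the bracket is less than $\rho(0)-\rho(-t)$ by convexity. In this case $\Theta(V+r)<\Theta(V)\le0$.

Averaging over $r=\mu_1\eta$ gives $\Theta(Q+\mu_1\eta+\mu_2\eta')<0$. By continuity this persists near $\mu$. Then (13) shows that $\sigma$ strictly decreases along $(\mu_1+h,\mu_2-h)$ for small $h>0$, a contradiction.

We may therefore write $Q=Q_\mu=1-g_0^2+\mu(g_1^2-1)$ with a scalar $\mu$. By (7), $\mu<1$.

**Step 2: The range $\mu\le0.305$.** The functional $N(V)=\sup_{\mathbb P(E)\le s^\circ}\mathbb E[|V|;E]$ is a norm, and $N(Q_1)=2/\pi$ by (7). Since $s^\circ<\mathbb P(|Q_0|>1)=\mathbb P(g^2>2)\approx0.1573$,
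$$N(Q_0)\le\mathbb E[g^2-1;\,g^2>2]=\frac2{e\sqrt\pi}.$$
From $Q_\mu=(1-\mu)Q_0+\mu Q_1$ and (8), we get
$$N(Q_\mu)\le0.695\cdot\frac2{e\sqrt\pi}+0.305\cdot\frac2\pi<0.483<\tfrac12\mathbb E|Q_\mu|.$$
This contradicts $s(Q_\mu)<s^\circ$.

**Step 3: Stationarity for $0.305<\mu<1$.** Stationarity in $\mu$ gives $D(\mu)=D(0)$. Stationarity in $\theta$ gives
$$0=\mathbb E[Q\psi'(Q/t)]=\mu\big(D(\mu)-D(0)\big)-\big(D(-1)-D(0)\big).$$
Hence $\Theta(Q+\mu\eta)=\Theta(Q-\eta)=0$ by (12). Put
$$\beta=\frac{1-\mu}{1+\mu}\in(0,0.533),\qquad\alpha=\frac\beta{1-\beta^2}\in\Big(0,\frac34\Big),\qquad\lambda=\frac1{2(1-\beta)}.$$
From now on, $t$ denotes $\lambda t(Q)$. We have $\lambda Q=\alpha-W$, where
$$W=\frac{g_0^2}{2(1-\beta)}-\frac{g_1^2}{2(1+\beta)}$$
has the density in Lemma 3(d).

The densities $\rho_+$ of $W+\lambda\eta$ and $\rho_-$ of $W-\lambda\mu\eta$ are the unique integrable solutions of $(1\mp\beta)\rho_\pm\pm\rho_\pm'=(1\mp\beta)\rho_W$. By (11), they are proportional to $e^{\beta x}(k_1\pm k_0)$. The stationarity conditions say that $\rho_\pm(\alpha)=\rho_\pm(\alpha-t)+\rho_\pm(\alpha+t)$. With $P_\pm=e^{\pm\beta t}k_1(\alpha\pm t)/k_1(\alpha)$, they become
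$$P_-+P_+=1,\qquad P_-\,w(\alpha-t)+P_+\,w(\alpha+t)=w(\alpha).\tag{14}$$

Define
$$M(x)=\frac{w(\alpha+x)+w(\alpha-x)}2,\qquad d=\frac{w(\alpha+t)-w(\alpha-t)}2,$$
$$\Lambda=\frac12\ln\frac{P_+}{P_-}=\beta t-\int_0^tM(x)\,dx.$$
Then (14) gives $w(\alpha)=M(t)+d\tanh\Lambda$. By Lemma 4, $w'$ is even and strictly decreasing in $|x|$. So $M$ is strictly decreasing on $[0,\infty)$, and $0<d\le w(t)$. In particular $M(t)<w(\alpha)$, which forces $\Lambda>0$. We conclude that
$$\beta<\frac{2\alpha}{2\alpha+1}<w(\alpha)\le M(t)+d\Lambda.\tag{15}$$

**Step 4: No value of $t$ is possible.**

*Case $t\le5/4$.* Here $td\le tw(t)<1$ and $0<\Lambda\le t(\beta-M(t))$. Hence $M(t)+d\Lambda<\beta$, contrary to (15).

*Case $5/4<t\le2$.* Now $t>\alpha$. Oddness and concavity give $\int_0^tM=\frac12\int_{t-\alpha}^{t+\alpha}w\ge\alpha d$. With the bound on $w'$, we obtain
$$d\Lambda\le d(\beta t-\alpha d)\le\frac{\beta^2t^2}{4\alpha},\qquad M(t)=\frac12\int_{t-\alpha}^{t+\alpha}w'\le\frac\alpha{2(t^2-\alpha^2)}.$$
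Also
$$\frac{\beta^2(2\alpha+1)}{\alpha^2}=(1-\beta^2)(1+2\beta-\beta^2)\le1+2\beta-2\beta^2\le\frac32.$$
Multiplying (15) by $(2\alpha+1)/\alpha$ and using $\alpha<3/4$ yields
$$2<\frac{5/4}{t^2-9/16}+\frac38t^2.$$
The right side is convex in $t^2$ and is below $1.87$ at both $t=5/4$ and $t=2$. This is a contradiction.

*Case $t>2$.* Since $w(\alpha+t)>\beta$ and $w(t-\alpha)>0$, both $P_+$ and $P_-$ decrease in $t$. They are therefore bounded by their values at $t=2$. Integrating the lower bound on $w$ gives
$$\frac{k_1(y)}{k_1(x)}\le e^{x-y}\sqrt{\frac{2y+1}{2x+1}}\qquad(0\le x\le y).$$
We have $\alpha-\beta=\alpha\beta^2$, and $e^{4\alpha\beta^2}\le e^{1.14\alpha}\le1+2\alpha$ for $\alpha\le3/4$. Hence
$$P_-\le e^{-2+2\alpha\beta^2}\sqrt{\frac{5-2\alpha}{2\alpha+1}}\le\sqrt5\,e^{-2}<0.31.$$
Using $\alpha\ge\beta$, we also get
$$P_+\le e^{2\beta-2}\sqrt{\frac{2\beta+5}{2\beta+1}}<0.68,$$
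because the middle expression increases in $\beta$ and $\beta<0.533$. Thus $P_-+P_+<1$, contrary to (14). This proves Proposition 1. $\square$

## References

[1] R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] E. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.* 14, 2014.

[4] E. Candès, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.* 66, 2013.

[5] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

[6] P. Hand. PhaseLift is robust to a constant fraction of arbitrary errors. *Appl. Comput. Harmon. Anal.* 42, 2017.

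[7] G. Huang, S. Li and H. Xu. Robust outlier bound condition to phase retrieval with adversarial sparse outliers. arXiv:2311.13219.

[8] G. Huang, S. Li and H. Xu. Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.

[9] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.

[10] S. Kwapień and J. Szulga. Hypercontraction methods in moment inequalities for series of independent random variables in normed spaces. *Ann. Probab.* 19, 1991.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[12] Y. Li, Y. Sun and Y. Chi. Low-rank positive semidefinite matrix recovery from corrupted rank-one measurements. arXiv:1602.02737.

[13] I. Mizera and C. H. Müller. Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* 27, 1999.

[14] S. Nadarajah and T. K. Pogány. On the distribution of the product of correlated normal random variables. *C. R. Math.* 354, 2016.

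[15] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[16] M. Sun and Z. Xu. Optimal condition numbers for low-rank positive semidefinite matrix sensing. arXiv:2608.22418.

[17] G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 2003.

[18] M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6, 1978.
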